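# Downsian Competition for the Myerson Value with Many Parties: A Square-Root Law under a Smoothed Majority Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies competition among $n$ parties that face uniformly distributed voters and maximize their Myerson value, where parties can negotiate directly only if their platforms are at most $d$ apart. The majority requirement is smoothed over a band of seat shares that vanishes, but more slowly than $\log\log n/\log n$. I characterize symmetric mixed equilibria as $n\to\infty$ and $nd/\log n\to\theta$. If $\theta<1/2$, the probability that a government forms tends to zero in every such equilibrium. If $\theta>1/2$ and this probability stays away from zero, it tends to one, and platforms become uniformly distributed on an interval of length $\min\{1,\sqrt{\theta/2}\}$. Equilibria of this kind exist for every $\theta>1/2$ when platforms are chosen from an arbitrarily fine finite grid. Harder communication therefore draws parties together, but only until they occupy half of the policy space. Beyond that point, government formation collapses.

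**Keywords:** Downsian competition; Myerson value; large party system; government formation; cordon sanitaire

**JEL classification codes:** D72; C71; C72

## 1 Introduction

In a parliamentary system, a party needs both seats and partners. Kishishita (2026) builds both needs into the model of Downs (1957). Platforms determine seat shares and a communication graph, and each party maximizes its Myerson (1977) value in the resulting legislature. With two, three, or four parties, his symmetric pure equilibria approach the median as the communication threshold $d$ shrinks. He leaves larger systems open, because chains of mediating parties make them hard to analyze.

Two questions arise. How far does this centripetal force go when majorities must be held together by mediators? And does a government form at all? The second question matters because the game is not constant-sum. Parties could guarantee a government by adopting one platform, but competition may leave them unable to assemble a connected majority.

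I answer both questions for large party systems, with two changes to the original analysis. First, I study equilibria in which all parties use the same mixed strategy. Second, the probability that a coalition forms a government rises from zero to one over a slowly vanishing band of seat shares above one half, instead of jumping there.

The answers depend on one number, $\theta=\lim nd/\log n$. Call a sequence of equilibria *governing* if the probability of a government stays away from zero. There are three regimes.

- If $\theta\ge 2$, which includes every fixed $d$, platforms in governing equilibria are distributed like the voters. The centripetal force disappears.
- If $1/2<\theta<2$, platforms in governing equilibria are uniform on an interval of length $\sqrt{\theta/2}$. Voters outside it elect a vanishing fraction of the parties, which hold many seats and almost no power.
- If $\theta<1/2$, there is no governing sequence.

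The characterization holds both on the unit interval and on fine grids. On fine grids, I also prove that governing equilibria exist for every $\theta>1/2$, so the threshold is sharp there. In particular, no sequence of communication thresholds produces governing equilibria that converge to the median.

**Related literature.** The closest study is Kishishita (2026), from which I take the model. His results concern $n\le4$, pure strategies, and an unsmoothed majority rule, so they are not special cases of mine. Austen-Smith and Banks (1988) connect elections to coalition bargaining in a three-party model.

Second, the paper relates to location games with many players. When players maximize their market share, symmetric equilibria mimic the distribution of consumers under various assumptions (Osborne and Pitchik, 1986; Núñez and Scarsini, 2017; Frongillo et al., 2026). Neyman (1982) shows that the Shapley value of a majority game is close to the vector of weights when all weights are small. Together, these results suggest the first regime. They involve no communication constraint and have no counterpart to the other two.

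Third, randomly located parties form a random geometric graph. For uniform locations, that graph becomes connected at $d\sim\log n/n$ (see Penrose, 2003). Here the location distribution is endogenous, and I impose no regularity on it. Aumann and Myerson (1988) study network formation under the Myerson value, and Goyal and Vega-Redondo (2007) study the rents of intermediaries. In both, players choose links rather than locations.

Finally, the proofs borrow the outflanking deviation of Eaton and Lipsey (1975) and Cox (1987), the integral formula of Owen (1972), and the continuation theorem of Browder (1960).

## 2 Model

### 2.1 Electoral Competition

Parties $N=\{1,\dots,n\}$ simultaneously choose platforms $x_i\in X_n$. The communication threshold is $d=d_n\in(0,1]$. The set of feasible platforms is either $X_n=[0,1]$ or a *fine grid*

$$X_n=\{0,1/M_n,2/M_n,\dots,1\},\qquad M_n\ge\max\{n,2/d_n\}.$$

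There is no upper bound on $M_n$.

Voters are uniform on $[0,1]$. Each supports a nearest party, with ties split equally. Party $i$'s seat share $m_i$ equals its vote share, and $m(S)=\sum_{i\in S}m_i$.

### 2.2 Communication Network and the Myerson Value

Parties $i$ and $j$ are linked when $|x_i-x_j|\le d$. A connected coalition with seat share $m$ forms a government with probability $q_n(m)$.

**Assumption 1.** We have $q_n(m)=Q\big((m-1/2)/\delta_n\big)$. The function $Q$ is twice continuously differentiable, equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is increasing in between. The bandwidth satisfies

$$\delta_n\to0\qquad\text{and}\qquad \frac{\delta_n\log n}{\log\log n}\to\infty .$$

Thus a minority never governs, a share of $1/2+\delta_n$ always suffices, and thinner majorities may fail. The pointwise limit of $q_n$ is the strict-majority rule, one of the two rules considered by Kishishita (2026).

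Let $W(S)$ be the largest seat share of a connected component of $S$, with $W(\emptyset)=0$. At most one component has a strict majority. The graph-restricted game, which adds the values of the components, is therefore $F(S)=q_n(W(S))$. Party $i$'s payoff is the Shapley value of this game:

$$\mu_i=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\,\big[F(S\cup\{i\})-F(S)\big].$$

Payoffs add up to $F(N)$, the probability that a government forms.

### 2.3 Equilibrium Concept

A *symmetric equilibrium* is a distribution $\sigma_n$ on $X_n$ that is a best response when all other parties draw their platforms independently from it. Write $\Pi_n=\mathbb E F(N)$ for the equilibrium probability of a government.

No platform yields more than $\Pi_n/n$, and $\sigma_n$-almost every platform yields exactly this amount. Hence, for every Borel set $A$,

$$\mathbb E\sum_{i:\,x_i\in A}\mu_i=\Pi_n\,\sigma_n(A).\tag{1}$$

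I let $n\to\infty$ along any infinite set of integers such that

$$\theta_n:=\frac{nd_n}{\log n}\to\theta\in[0,\infty].$$

A sequence of symmetric equilibria is *governing* if $\liminf\Pi_n>0$.

## 3 Equilibrium

Define

$$\ell(\theta)=\min\left\{1,\sqrt{\theta/2}\right\}.$$

All proofs are in the Appendix.

### 3.1 The Square-Root Law

**Proposition 1.** *Suppose Assumption 1 holds, and each $X_n$ is the unit interval or a fine grid. Let $(\sigma_n)$ be symmetric equilibria.*

1. *If $\theta<1/2$, then $\Pi_n\to0$.*
2. *If $\theta\ge1/2$ and the sequence is governing, every weak limit point of $(\sigma_n)$ is the uniform distribution on an interval of length $\ell(\theta)$.*
3. *If $\theta>1/2$ and the sequence is governing, then $\Pi_n\to1$.*

For intuition, let parties enter negotiations in random order, and suppose their platforms are spread evenly over an interval of length $\ell$. When a fraction $t$ of them has entered, those present hold about $t\ell$ of the seats. They have enough seats at $t=1/(2\ell)$. The largest distance between neighbors is about $\ell\log n/(nt)$, so they become connected at $t=\ell/\theta$.

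This count omits the voters outside the interval. If those voters were decisive, the outermost party would be very powerful, and any rival would gain by stepping just beyond it.

If connection comes strictly first, power is proportional to seats. A party then gains by entering at the edge of the interval, and the interval expands unless it is already $[0,1]$. If seats come strictly first, power goes to the parties that bridge the last gaps. A party near the edge has almost no one to bring in by bridging, so it earns too little to stay there.

An interval shorter than $[0,1]$ must therefore equate the two times:

$$\frac1{2\ell}=\frac{\ell}{\theta}.$$

This gives $\ell=\sqrt{\theta/2}$. When $\theta<1/2$, such an interval holds less than half of the electorate.

### 3.2 Existence

On a grid, a symmetric equilibrium always exists (Nash, 1951), but this does not ensure that it produces a government. The next result shows that the threshold in Proposition 1 is sharp.

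**Proposition 2.** *Suppose Assumption 1 holds, each $X_n$ is a fine grid, and $\theta\in(1/2,\infty]$. Then there are symmetric equilibria $\sigma_n$ such that $\Pi_n\to1$ and $\sigma_n$ converges weakly to the uniform distribution on*

$$\left[\frac{1-\ell(\theta)}2,\ \frac{1+\ell(\theta)}2\right].$$

The proof starts at $d=1$, where a government is certain, and follows a connected set of equilibria as $d$ falls. Above the threshold, Proposition 1 rules out intermediate probabilities of government. The probability therefore cannot move away from one along this set.

### 3.3 Application: An Endogenous Cordon Sanitaire

Kishishita (2026) obtains a cordon sanitaire by fixing two parties at the endpoints of the policy space. Here a similar pattern arises although all parties are identical and seek only power.

**Proposition 3.** *Under the assumptions of Proposition 1, let $1/2<\theta<2$, and let a governing sequence converge to the uniform distribution on $I$. There are intervals $I_n\subset I$ with $|I_n|\to|I|$ such that the parties located outside $I_n$*

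1. *form a fraction of all parties that tends to zero in probability;*
2. *hold a seat share that tends to $1-\sqrt{\theta/2}$ in probability;*
3. *have a total expected Myerson value that tends to zero.*

As $\theta$ falls to $1/2$, almost half of the electorate is represented by nearly powerless parties. The remaining bloc approaches a bare connected majority. This resembles the coalitions predicted by Riker (1962) and Axelrod (1970), but here the size of the bloc is set by platform choices made before the election.

## 4 Concluding Remarks

In large party systems, restrictive communication has a centripetal effect only in a window of thresholds of order $\log n/n$. Above the window, platforms in governing equilibria mirror the electorate. Inside it, their range shrinks like $\sqrt d$. Below it, symmetric equilibria almost never produce a government.

Several questions remain open. I do not know whether the results hold for the unsmoothed majority rule, or whether Proposition 2 holds for $X_n=[0,1]$. The propositions do not exclude additional equilibria with $\Pi_n\to0$ above the threshold. They also do not cover asymmetric equilibria or nonuniform electorates.

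## Appendix A: Omitted Proofs

### A.1 Preliminaries

Throughout, $n$ is large, $\sigma$ is a symmetric equilibrium, and the subscript $n$ on parameters is usually dropped. Put

$$L=\log n,\qquad \gamma=n^{-1/10}.$$

Assumption 1 gives $0\le q'\le L$ and $|q''|\le L^2$. The letters $c,C$ denote positive constants independent of $n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-5})$. Such failures are too rare to affect any estimate below.

For use in Proposition 2, I allow a slightly more general link rule on grids. Each pair of platforms at distance exactly $d$ may be linked according to its own independent coin. All arguments cover this case.

Besides Chernoff–Hoeffding bounds, I use the following consequence of the negative association of multinomial counts (Joag-Dev and Proschan, 1983).

**(NA)** For an i.i.d. sample, increasing events determined by the sample points in pairwise disjoint sets occur together with probability at most the product of their probabilities.

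**Negotiations.** Give the parties independent uniform arrival times in $[0,1]$. Let $S_t$ be the set that has arrived by time $t$, and call its elements *members*. Write

$$W_t=W(S_t),\qquad \Delta_i=F(S_t\cup\{i\})-F(S_t\setminus\{i\}).$$

The process $F(S_t)$ is nondecreasing. The expected jump caused by $i$'s arrival during $[s,s']$ is $\int_s^{s'}\mathbb E\Delta_i\,dt$, which I call its *contribution*. Over $[0,1]$ it equals $\mathbb E\mu_i$.

The *span* of a connected coalition is the smallest closed interval containing its platforms. A *hole* is an open interval between the spans of consecutive components; its length is at least $d$. A component of $S_t$ is *leading* if it holds more than half of the seats.

Party $i$ is *attached* if it belongs or is linked to the leading component. It is a *broker* if its component in $S_t\cup\{i\}$ holds more than half of the seats and is disconnected by removing $i$. Neither $\Delta_i$ nor broker status depends on whether $i\in S_t$. Taylor's formula gives

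$$\Delta_i\ge w\,\big(q'(W_t)-L^2w\big)\quad\text{if $i$ is attached and }0\le w\le m_i,\tag{2}$$

$$\Delta_i\le m_i\big(q'(W_t)\mathbf 1\{i\text{ attached}\}+L^2m_i\big)\quad\text{if $i$ is not a broker.}\tag{3}$$

A non-broker also satisfies $\Delta_i\le Lm_i$.

Thus $q'(W_t)$ is the marginal value of a seat. For an event $\mathcal A$, which may involve $t$, define

$$\nu(\mathcal A)=\int_0^1\mathbb E\big[q'(W_t)\mathbf 1_{\mathcal A}\big]dt,\qquad \kappa=\int_0^1\mathbb E\,q'(W_t)\,dt .$$

An event of probability $o(1/L)$, uniformly in $t$, has $\nu$-mass $o(1)$.

The *field* is the profile with party $n$ deleted and its votes reassigned. A superscript $\circ$ marks quantities computed in the field. Let $\Gamma_t$ be the union of the field's holes that border a component holding at least $1/5$ of the seats. There are at most ten such holes, and $\Gamma_t$ is independent of $x_n$.

**An exceptional set.** For $a\in\gamma\mathbb Z\cap[0,1]$, let

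$$b(a)=\inf\{y>a:\sigma((a,y])\ge 1/(\gamma n)\},\qquad \inf\emptyset=\infty .$$

W.o.p., for every $a$, the interval $(a,b(a))$ contains at most $2/\gamma$ parties. If $b(a)<\infty$, then w.o.p. $(a,b(a)]$ contains at least $1/(2\gamma)$ parties. Let $Z$ be the union of the intervals $(a,b(a))$ and of the analogous intervals to the left of each $a$. Then $\sigma(Z)=O(n^{-4/5})$.

If a platform $x$ attracts a voter to the left of $x-\gamma$, it is the first occupied platform to the right of some $a$. W.o.p. it then lies in $(a,b(a)]$.

**Lemma 1.** *For every $\theta\in[0,\infty]$, the following hold.*

*(a) For $t\ge\gamma$, w.o.p. $\sigma(\Gamma_t)\le CL/(nt)$. The expected number of brokers and $\sum_i\mathbb E\Delta_i$ are both at most $CL/t$.*

*(b) We have $\kappa^\circ=\kappa+o(1)$. Moreover, $\nu^\circ(\mathcal A)\ge\nu(\mathcal A)-o(1)$, uniformly over conditions $\mathcal A$ on the leading span.*

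*(c) For $t_0\ge\gamma$ and an interval $K$, brokers located in $K$ contribute at most $C(|K|+d)/(\theta_nt_0)+o(1)$ after time $t_0$.*

*(d) Parties with $m_i>2\gamma$ contribute $o(1)$ in total.*

*Proof.* By the quantile transformation and a union bound, w.o.p. the following holds for all $t\ge\gamma$: every interval containing at most one member has $\sigma$-mass at most $CL/(nt)$.

(a) This bounds $\sigma(\Gamma_t)$. If party $n$ is a broker and $m_n\le1/10$, one of the two pieces it joins holds at least $1/5$ of the seats, so $x_n\in\Gamma_t$. Since $\mathbb Em_n=1/n$, party $n$ is a broker with probability at most $CL/(nt)$. Non-brokers add at most $L$ to $\sum_i\Delta_i$.

(b) Unless party $n$ is a broker, $|q'(W_t)-q'(W_t^\circ)|\le2L^2m_n$. By symmetry, it is the only member at an end of the leading span with probability at most $2/n$. Outside these two events, deleting it preserves the span. The remaining component is still leading unless $W_t\le1/2+m_n$, in which case $q'(W_t)\le L^2m_n$. Integrate these bounds, noting that times $t\le\gamma$ have mass at most $L\gamma$.

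(c) W.o.p. these brokers lie in the deterministic set $\Lambda$, the union of all open intervals of length at least $d$ and mass at most $CL/(nt_0)$. Cut $K$ into blocks of length at most $d/2$. Each such open interval that meets a block contains an endpoint of the block. Hence $\Lambda$ has mass at most $4CL/(nt_0)$ in each block. Now apply (1).

(d) Such a party attracts a voter more than $\gamma$ away, say on its left. It lies in $Z$ unless it is located at the corresponding $b(a)$. In that case at least $1/(2\gamma)$ parties share its platform, which contradicts $m_i>2\gamma$. Apply (1) to $Z$. ∎

### A.2 The Value of Seats

Lemmas 2–4 assume $\theta<\infty$, so that $d=O(L/n)$. For a component $D$, let $e^-(D)$ be the seats it receives from voters more than $\gamma$ to the left of its span. Define $e^+(D)$ likewise on the right.

**Lemma 2.** *Let $\theta<\theta'<\infty$.*

*(a) W.o.p., for all $t$ and all components $D$ of $S_t$,*
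$$m(D)=t\,|\mathrm{span}\,D|+e^-(D)+e^+(D)+O(\gamma).$$

*(b) W.o.p., every interval $K$ contained in the span of a connected coalition satisfies $|K|\le C(\sigma(K)+\gamma)$.*

*(c) For each $t\ge1/3$, w.o.p. every component of $S_t$ has a span of length at most $\theta't$.*

*Proof.* (a) Parties strictly inside the span hold at most $d$ seats each and $|\mathrm{span}\,D|+O(d)$ in total. Condition on the platforms and apply Hoeffding's inequality to the parties with $m_i\le d$, for which $\sum m_i^2\le d$. Take a union bound over the $O(n^2)$ sets cut out by intervals and over times in $\gamma\mathbb Z$, and use monotonicity between these times. The interior members then hold $t|\mathrm{span}\,D|+O(\gamma)$ seats. Members at the ends hold $e^-+e^++O(\gamma)$.

(b), (c) Fix $\theta''\in(\theta,\theta')$, and let $K$ be a closed interval with endpoints in $\gamma\mathbb Z$. It contains $k=\lfloor n|K|/(\theta''L)\rfloor$ disjoint half-open intervals of length $\theta''L/n>d$. If $K$ lies in a span at time $t$, each of them contains a member. By (NA) and convexity, this has probability at most

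$$\exp\big\{-k\,(1-t\sigma(K)/k)^n\big\}.$$

The bound is at most $\exp(-n^c)$ if $t=1$, $|K|\ge\gamma$, and $\sigma(K)\le|K|/(2\theta'')$. The same is true if $t\ge1/3$ and $|K|\ge\theta't-2\gamma$. A union bound over $K$ proves both claims. ∎

Let $e_t^\pm$ refer to the leading component, and put $G_t^\pm=q(W_t)-q(W_t-e_t^\pm)$. Set these to zero if there is no leading component.

**Lemma 3.** *If $\theta<\infty$, then*

$$\int_0^{1-\gamma}\mathbb E\,G_t^\pm\,dt=O(n^{-7/10}).\tag{4}$$

*Moreover, $\mathbb EF(S_{1/3})=O(L^2\gamma^2)$. Outside an event of $\nu$-mass $o(1)$, the leading span satisfies*

$$\tfrac12+\tfrac12\sqrt\gamma\ \le\ t\,|\mathrm{span}|\ \le\ \tfrac12+2\delta .\tag{5}$$

*Proof.* Consider $G_t^-$. If all platforms of the leading component $D$ lie in $Z$, every positive jump up to time $t$ was caused by a party in $Z$. By (1), this case adds at most $\sigma(Z)$ to $\mathbb EG^-_t$.

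Let $\mathcal B$ be the remaining event on which $G_t^->0$. The left end $x$ of $D$ is the first occupied platform after some $a$, and $D$ reaches $b(a)<\infty$. At most $2/\gamma$ parties lie in between, so $x\in[b(a)-2d/\gamma,\ b(a)]$.

Let party $n$ deviate as follows. It picks $a$ uniformly among those with $b(a)<\infty$, and then picks $y$ uniformly among the feasible platforms in $[b(a)-3d/\gamma,\ b(a)]$. Given $\mathcal B$, we have $y\in(x-d,x)$ with probability at least $c\gamma^2$.

Suppose this happens and $n\notin S_t$. After the move, $D\cup\{n\}$ is connected and holds at least $W_t$ seats. The coalition $D$ alone holds at most $W_t+m_n-e_t^-$, where $m_n$ is the deviator's original share. The deviator's marginal contribution is thus at least $G_t^--Lm_n$. Equilibrium requires

$$\frac1n\ge c\gamma^2\int_0^{1-\gamma}\mathbb E\big[(G_t^--Lm_n)\mathbf 1\{\mathcal B,\ n\notin S_t\}\big]dt .$$

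In the term with $G^-_t$, symmetry lets us replace $\mathbf 1\{n\notin S_t\}$ by $1-|S_t|/n$, which is at least $\gamma/2$ w.o.p. Since $\mathbb Em_n=1/n$, this gives (4). The right side is symmetric.

For $t\le1/2$, Lemma 2(a) and $e_t^-+e_t^+\le1-|\mathrm{span}|$ give $W_t-\max e_t^\pm\le1/2+O(\gamma)$. Hence $F(S_t)\le G_t^-+G_t^++O(L^2\gamma^2)$. Integrating over $[1/3,1/2]$ and using monotonicity bounds $\mathbb EF(S_{1/3})$.

Finally, $q'(W_t)\mathbf 1\{e_t^\pm\ge\gamma\}\le G_t^\pm/\gamma+L^2\gamma$, so $\nu(e_t^\pm\ge\gamma)=o(1)$. Also $\nu(W_t\le1/2+\sqrt\gamma)\le L^2\sqrt\gamma$ and $\nu(W_t\ge1/2+\delta)=0$. Lemma 2(a) now gives (5). ∎

The next lemma shows that brokerage alone cannot sustain a governing equilibrium.

**Lemma 4.** *If $\theta<\infty$, then $\Pi\le C\kappa+o(1)$.*

*Proof.* Generate $x_i$ as the $\rho_i$-quantile of $\sigma$, with the $\rho_i$ independent and uniform. Then $\sigma([0,x_i))\le\rho_i$. For each integer power of two $z\in[n^{-1/12},n^{-1/24}]$, define the layer

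$$N_z=\{i:z<\rho_i\le2z\}.$$

There are at least $cL$ layers, and they are disjoint. In equilibrium, $N_z$ contributes $\Pi z$. I bound this contribution from above, uniformly in $z$.

By Lemmas 1(a) and 3, times outside $[1/3,1-\gamma]$ account for $O(L\gamma)=o(z)$. All integrals in this proof are over $[1/3,1-\gamma]$.

Let $\tilde m_i$ count only party $i$'s voters in $[x_i-\gamma,1]$, and define $\tilde W,\tilde F,\tilde\Delta_i$ from these trimmed seats. Then $F(S_t)-\tilde F(S_t)=G_t^-$. Independence of arrivals gives the usual influence identity

$$\mathbb E\sum_{i\in N_z}(\Delta_i-\tilde\Delta_i)=\frac{\mathbb E\big[G_t^-\,(|N_z\cap S_t|-t|N_z|)\big]}{t(1-t)} .$$

The last factor in the expectation is at most $L\sqrt n$ in absolute value w.o.p. By (4), replacing $\Delta_i$ with $\tilde\Delta_i$ changes the contribution by $O(Ln^{-1/10})=o(z)$.

Considering $e_t^-\le\gamma$ and $e_t^->\gamma$ separately gives $q'(\tilde W_t)\le q'(W_t)+G_t^-/\gamma+L^2\gamma$. Therefore $\int\mathbb Eq'(\tilde W_t)\,dt\le\kappa+o(1)$.

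Now take $i\in N_z$ with $\tilde\Delta_i>0$, and let $D$ be its component in $S_t\cup\{i\}$. By Lemma 2(b), the span of $D$ extends at most $Cz$ to the left of $x_i$. There are three cases.

**Case 1: $x_i$ is the right end of $D$, and some party lies farther right.** Then $\tilde m(D)\le1/2+Cz$. The jump leaves the nondecreasing process $\tilde F(S_t)$ at a level $O(L^2z^2)$. All such jumps therefore add up to $o(z)$.

**Case 2: Case 1 fails, and $D\setminus\{i\}$ is connected.** If no party lies to the right of $x_i$, then every party with $\rho_j>2z$ is at $x_i$. W.o.p. this gives $m_i\le2/n$, so such parties in $N_z$ hold $O(z)$ seats.

Otherwise $D$ extends to the right of $x_i$, and the trimmed voters of $i$ lie within $\gamma$ of $x_i$. The party lies within $Cz$ of the left end of a component of $S_t$ holding more than $1/3$ of the seats. There are at most two such components, so these parties also hold $O(z)$ trimmed seats.

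Each party in this case has $\tilde\Delta_i\le\tilde m_i(q'(\tilde W_t)+2L^2\gamma)$. The total contribution is at most $Cz(\kappa+o(1))$.

**Case 3: $D\setminus\{i\}$ is disconnected.** By symmetry, consider $i=n$. It is a broker with $m_n\le d$, so $x_n\in\Gamma_t$. Together with the left piece, it adds at most $Cz$ trimmed seats to the right piece. The trimmed seats of the right piece differ from its seats in the field by at most $d$. This case therefore contributes at most $Cz\beta_z$, where

$$\beta_z=n\int\mathbb E\Big[\big(q'(W_t^\circ)+L^2n^{-1/24}\big)\mathbf 1\{x_n\in\Gamma_t,\ n\in N_z\}\Big]dt .$$

Combining the cases gives $\Pi\le C\kappa+C\beta_z+o(1)$ for every layer. The layers are disjoint and $x_n$ is independent of the field, so Lemma 1(a,b) gives $\sum_z\beta_z\le CL(\kappa+o(1))$. Since there are at least $cL$ layers, one of them has $\beta_z\le C\kappa+o(1)$. ∎

An interval $V\subseteq[0,1]$ is *within reach* if all its points are within $d/2$ of the leading span. Denote this event by $\mathcal A_V$. On it, every party located in $V$ is attached. Let $m_i^V$ be the seats that $i$ receives from voters in $V$.

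**Lemma 5.** *Let $\theta\in[0,\infty]$, and fix $\eta\in(0,1]$. Uniformly over intervals $V$ with $\eta L/n\le|V|\le\gamma$ and $\nu(\mathcal A_V)\ge\eta$,*

$$\int_0^1\mathbb E\Big[q'(W_t)\mathbf 1_{\mathcal A_V}\sum_{i:\,x_i\in V}m_i^V\Big]dt\ \ge\ (1-o(1))\,\nu(\mathcal A_V)\,|V|,\tag{6}$$

*and*

$$\Pi\,\sigma(V)\ge(1-o(1))\,\nu(\mathcal A_V)\,|V|.\tag{7}$$

*Proof.* I first show that $\sigma(V)\ge c|V|$. Put $k=\lceil6n\sigma(V)+\sqrt L\,\rceil$. If $k+1>n|V|/10$, the claim is immediate.

Otherwise, put $w=|V|/(10(k+1))$. Except with probability $2^{-\sqrt L}=o(1/L)$, the field has at most $k$ parties in $V$. At least half of the feasible platforms in $V$ are then at distance at least $w$ from these parties and from the endpoints of $V$. On a grid, this uses $M_n\ge n$. An entrant at such a platform wins at least $w$ seats.

Suppose $V$ is within reach in the field. After entry, the former leading component holds at most $W_t^\circ$ seats without the entrant and at least $W_t^\circ$ with it. The entrant's marginal contribution is therefore at least $w(q'(W^\circ_t)-L^2w)$. A uniform deviation to $V$ is unprofitable, so Lemma 1(b) gives $1/n\ge(w/2)(\eta-o(1))$. Since $n|V|\ge\eta L$, this implies $\sigma(V)\ge c|V|$.

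Now fix a small $\alpha>0$. Apply this bound to the two subintervals of length $\alpha|V|$ at the ends of $V$. Both contain a party, except with probability $O(n^{-c})$. The parties in $V$ then receive at least $(1-2\alpha)|V|$ votes from $V$. As $\alpha$ is arbitrary, (6) follows. Finally, (1) and (2) with $w=m_i^V$ give (7). ∎

### A.3 Proof of Proposition 1

It suffices to consider a governing sequence. I show that $\theta\ge1/2$ and that a subsequence satisfies the conclusions of parts 2 and 3. Applying this to every governing subsequence proves the proposition.

Steps 1–5 treat $\theta<\infty$. In that case, Lemma 4 gives a constant $\kappa_0\in(0,1]$ with $\kappa\ge\kappa_0$.

**Step 1: $\theta\ge1/2$.** By (5), outside $\nu$-mass $o(1)$, both $t$ and the length of the leading span exceed $1/2$. Lemma 2(c) then gives $\theta\ge1/2$. Inequality (5) also shows that the leading span contains all points within $\sqrt\gamma/2$ of $1/2$.

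For fixed $\varepsilon\in(0,1/10]$, partition $[0,1]$ into *cells* of common length

$$r=1/\lceil1/(\varepsilon d)\rceil\le\varepsilon d.$$

Let $V_0$ be the cell containing $1/2$. A *run* is a union of consecutive cells. It is *central* if it contains $V_0$ but neither the first nor the last cell of $[0,1]$. A set is *covered* at time $t$ if it lies in the span of a component of $S_t$.

**Step 2: Coverage appears quickly.** Take $\varepsilon=1/10$ in Steps 2 and 3. Let $t_n$ be a median of $t$ under $\nu$, and put $h=\sqrt{\delta\log L/L}$. Assumption 1 gives $h/\delta\to0$ and $hL/\log L\to\infty$. Since $q'\le C/\delta$,

$$\nu(t\le t_n-h)\ge\kappa_0/3,\qquad \nu(t\ge t_n+h)\ge\kappa_0/3.\tag{8}$$

*Claim.* A central run $K$ that is covered at a time $t\le t_n$ with probability at least $L^{-2}$ is covered at time $t+h$ with probability $1-o(L^{-2})$.

Call a cell *thick* if its $\sigma$-mass is at least $\kappa_0r/5$. By (7), every cell with $\nu(\mathcal A_V)\ge\kappa_0/4$ is thick. This includes $V_0$ and its neighbors. Let $R$ be the maximal run of thick cells containing $V_0$, and let $R'$ be $R$ without its two extreme cells.

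First suppose $K\subseteq R'$. Let $p_V$ be the probability that a cell $V\subseteq K$ is not covered at time $t$. Coverage of $V$ depends only on members within distance $d$ of it. Split the cells into 25 classes so that these neighborhoods are disjoint within each class. Applying (NA) to each class gives $\sum_Vp_V\le50\log L$.

A cell is covered as soon as both its neighbors contain members. Given the arrivals up to time $t$, a thick cell receives no new member by $t+h$ with probability at most $e^{-chL}$. Here I use that w.o.p. at least $n(1-t)/2$ parties have yet to arrive. Hence $K$ is uncovered at $t+h$ with probability $O(e^{-chL}\log L)+O(n^{-5})=o(L^{-2})$.

Now suppose $K\not\subseteq R'$. Then $K$ contains an extreme cell of $R$. As $K$ is central, there is a further cell $V$ just outside $R$ on that side. The preceding argument applies to $K\cap R'$, and $V$ lies within $2r$ of this run. By (8) and Step 1, $\nu(\mathcal A_V)\ge\kappa_0/4$. Thus $V$ is thick, contradicting maximality. This proves the claim.

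**Step 3: The governing interval.** Let $K$ be the union of the central runs covered with probability at least $L^{-2}$ at time $t_n-h$. Define $K'$ in the same way at time $t_n$. By (8), Step 1, and $q'\le L$, we have $V_0\subseteq K\subseteq K'$. Each of $K$ and $K'$ is a union of two qualifying runs.

The following statements hold on an event $\Omega$ of probability $1-O(L^{-2})$, in which I also include Lemma 2(a).

- $K$ is covered at $t_n$, and $K'$ is covered at $t_n+h$.
- A span containing $V_0$ extends at most $r$ beyond $K$ at $t_n-h$, and at most $r$ beyond $K'$ at $t_n$.
- On each side, the second cell beyond $K'$, if it exists, contains a party outside that span at $t_n$.

The first statement follows from Step 2 and the second from the definitions. For the third, the first statement and (8) show that the cell in question is thick. By the definition of $K'$, the span covers the intervening cell with probability less than $L^{-2}$.

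Applying (5) in the two periods of (8) gives

$$t_n|K|\ge\tfrac12+\tfrac13\sqrt\gamma,\qquad t_n|K'|\le\tfrac12+2\delta .$$

In particular, $|K'|-|K|\le4\delta$. Pass to a subsequence along which $t_n\to t_*$ and $K$ converges to an interval $I$. Using Lemma 2(c),

$$t_*|I|=\tfrac12,\qquad |I|\le\theta t_* .\tag{9}$$

On $\Omega$, the component $D_*$ covering $K$ at time $t_n$ is leading. Its voters lie within $2r$ of $K'$.

Any earlier leading component is contained in $D_*$. Its $e^-$ can be positive only if it shares the left end of $D_*$, and then $e^-=O(\delta)$. The same holds for $e^+$. By Lemma 2(a), it has $t|\mathrm{span}|\ge1/2-O(\delta)$. Hence $t=t_*+o(1)$, and its span is $I$ up to $o(1)$.

Any later leading component covers $K$. As long as $W_t<1/2+\delta$, Lemma 2(a) shows that its span is also $I$ up to $o(1)$. Consequently, on $\Omega$:

- **(P1)** A leading component exists at $t_n$. Whenever one exists, $t\ge t_*-o(1)$ and it covers $I$ up to $o(1)$.
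- **(P2)** Every positive jump is caused by a party within $o(1)$ of $I$.

By (P2) and (1), the $\sigma$-mass of every neighborhood of $I$ tends to one. If $|I|>1/2$, the leading component at time $1$ holds at least $|I|-o(1)$ seats, so $\Pi\to1$.

**Step 4: Platforms are uniform on $I$.** Fix a small $\varepsilon$, and let $J$ be the union of the cells in $I$ at distance at least $\varepsilon$ from its endpoints. By (P1), each cell $V\subseteq J$ has $\nu(\mathcal A_V)=\kappa-o(1)$. Summing (7) over these cells gives $\kappa\le3$. Define

$$\varphi=\frac{r}{|J|\,\sigma(V)}\ \text{ on each cell }V\subseteq J,\qquad \varphi=0\ \text{ elsewhere.}$$

By (7), $\varphi$ is bounded. The probability measure $\varphi\sigma$ gives equal mass to the cells of $J$.

Let $B$ be the total contribution of brokers after time $1/3$. Below, the constant in a term $C\varepsilon$ does not depend on $\varepsilon$.

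*An upper bound.* By Lemmas 1(d) and 3, we may discard parties with $m_i>2\gamma$ and times before $1/3$. For the remaining non-brokers, insert the factor $\mathbf 1\{i\in S_t\}/t$, which leaves expectations unchanged. Attached members hold $W_t$ seats. By (3), these parties contribute at most

$$\int_{1/3}^1\mathbb E\big[q'(W_t)W_t/t\big]dt+o(1).$$

By (P1) and (9), it follows that

$$\Pi\le\kappa|I|+B+o(1).\tag{10}$$

*A lower bound: non-brokers.* By (1), $\Pi=\mathbb E\sum_i\varphi(x_i)\mu_i$. Apply (2) and (6) in each cell of $J$. By Lemma 1(a), brokers account for only $O(rL^2)+o(1)$ of the resulting sum. Thus the $\varphi$-weighted contribution of non-brokers is at least

$$\kappa|J|\int\varphi^2d\sigma-o(1).\tag{11}$$

*A lower bound: brokers.* Let $t_0$ be the larger of $(1-\varepsilon/3)t_*$ and the first time at which the field covers $J$ with probability $\varepsilon$. Deleting party $n$ preserves the leading span except with probability $o(1)$, as in Lemma 1(b). By (P1), $t_0$ is therefore well defined, and earlier times contribute at most $\varepsilon+o(1)$.

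Call a hole $H\subseteq J$ of the field *good* if

$$|H|\le d+3r\qquad\text{and}\qquad\sigma(H)\le\frac{(1+\varepsilon)L}{nt_*}.$$

At each time $t\ge t_0$, all holes in $J$ are good, except with probability $O(n^{-c})$. For the mass condition, a union bound over quantile spacings gives failure probability at most $n^{1-(1-\varepsilon/3)(1+\varepsilon)+o(1)}$.

For the length condition, put $k=\lfloor d/r\rfloor+1$. Let $p_j$ be the probability that the $j$th run of $k$ cells in $J$ has no member of the field at time $t_0$. Covering $J$ requires a member in each such run, so (NA) gives $\sum_jp_j\le k\log(1/\varepsilon)$. A hole longer than $d+3r$ contains $k+1$ consecutive empty cells. Every cell of $J$ has mass at least $cL/n$, so this has probability at most $n^{-c}\sum_jp_j$.

By Lemma 1(a), brokers in the other holes inside $J$ contribute $o(1)$ after $t_0$. A bridged hole has length at most $2d$. If it is not contained in $J$, the broker is therefore outside a fixed neighborhood of $I$ or within $2\varepsilon$ of an endpoint of $I$. By Step 3 and Lemma 1(c), such brokers contribute at most $C\varepsilon+o(1)$. Hence brokers in good holes contribute at least $B-C\varepsilon-o(1)$.

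Fix the field and a good hole $H\subseteq\Gamma_t$ between components holding $w_1$ and $w_2$ seats. At every platform that bridges $H$,

$$\Delta_n=q(w_1+w_2)-q(w_1)-q(w_2)+O(Ld).$$

By Lemma 1(a) and the boundedness of $\varphi$, the error terms total $o(1)$, with or without the weight $\varphi$.

The bridging platforms have $\sigma$-mass at most $(1+\varepsilon)L/(nt_*)$. They include all feasible platforms in an open interval of length $2d-|H|\ge d-3r$. Their $\varphi\sigma$-mass is thus at least $(d-5r)/|J|$. Taking the ratio of these bounds, the $\varphi$-weighted contribution of brokers is at least

$$\frac{\theta t_*}{|I|}\,B-C\varepsilon-o(1).\tag{12}$$

Add (11) and (12), compare with (10), and use $\int\varphi^2d\sigma=1+\int(\varphi-1)^2d\sigma$. This gives

$$\kappa|J|\int(\varphi-1)^2d\sigma+\Big(\frac{\theta t_*}{|I|}-1\Big)B\le C\varepsilon+o(1).\tag{13}$$

Both terms are nonnegative by (9). Hence $\sigma$ is within $O(\sqrt\varepsilon)+o(1)$ of $\varphi\sigma$ in total variation. Letting $n\to\infty$ and then $\varepsilon\to0$ shows that $\sigma$ converges weakly to the uniform distribution on $I$.

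**Step 5: The length of $I$.** If $\theta t_*=|I|$, then (9) gives $|I|=\sqrt{\theta/2}\le1$, as required.

Suppose instead that $\theta t_*>|I|$. Then (13) gives $B\to0$, and (10) gives $\kappa\ge\Pi/|I|-o(1)$. Choose $\varepsilon$ so small that

$$(1-\varepsilon)^2(1-2\varepsilon)\,\theta t_*>|I|.$$

Call a cell *full* if its mass is at least $(1-\varepsilon)r/|I|$. By (7), a cell with $\nu(\mathcal A_V)=\kappa-o(1)$ is full. In particular, $V_0$ and its neighbors are full. Let $R$ be the maximal run of full cells containing $V_0$.

At time $(1-\varepsilon)t_*$, a given run of $\lceil d/r\rceil-2$ full cells has no member with probability at most $n^{-1-c}$. A given full cell has no member with probability at most $n^{-c}$. Thus, except with probability $O(n^{-c})$, the members in $R$ are connected and occupy both extreme cells.

By (P1) and Step 1, any cell adjacent to $R$ has $\nu(\mathcal A_V)=\kappa-o(1)$ and is full. Maximality forces $R=[0,1]$, so $1\ge(1-\varepsilon)/|I|$. As $\varepsilon$ is arbitrary, $|I|=1$. Then $t_*=1/2$ and $\theta>2$.

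In both cases $|I|=\ell(\theta)$. If $\theta>1/2$, then $|I|>1/2$, and Step 3 gives $\Pi\to1$.

**Step 6: $\theta=\infty$.** Put $\omega=\min\{\theta_n,L\}$ and $t_0=\omega^{-1/4}$. Partition $[0,1]$ into an even number of cells of common length

$$r\in\Big[\frac{\omega L}{20n},\frac{\omega L}{10n}\Big],$$

so that $r\le d/10$. Call a cell *dense* if its mass is at least $\sqrt\omega\,L/n$. The other cells have total mass $O(\omega^{-1/2})$. W.o.p., every dense cell contains a member by time $t_0$.

Times before $t_0$ contribute at most $\Pr(m(S_{t_0})>1/2)\le2t_0$. By (1) and Lemma 1(c,d), we may also discard parties outside dense cells, brokers, and parties with $m_i>2\gamma$. If a remaining party is attached, the leading component contains the members of its cell, since the party is not a broker. By (3),

$$\nu(t\ge t_0,\ \text{the leading component meets a dense cell})\ge\Pi-o(1).\tag{14}$$

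Suppose the leading component meets a dense cell to the left of $1/2$. It must also meet the last dense cell to the left of $1/2$, since otherwise all its voters would lie to the left of $1/2$. The same holds on the right. Hence there is a fixed dense cell that the leading component meets after $t_0$ with $\nu$-mass at least $\Pi/2-o(1)$.

Let $R$ be the maximal run of dense cells containing that cell. Its members are connected after $t_0$, so any adjacent cell $V$ has $\nu(\mathcal A_V)\ge\Pi/2-o(1)$. By (7), $\sigma(V)\ge cr$, and $V$ is dense. Therefore $R=[0,1]$.

It follows that w.o.p. the whole legislature is connected, so $\Pi\to1$. After $t_0$, every cell is within reach whenever a leading component exists. By (14) and (7), every cell has mass at least $(1-o(1))r$. Hence $\sigma$ converges weakly to the uniform distribution on $[0,1]$. ∎

### A.4 Proof of Proposition 2

I use the following theorem (Browder, 1960; see also Mas-Colell, 1974). Let $\Sigma$ be a nonempty compact convex subset of a Euclidean space, and let $\Phi:[s_0,s_1]\times\Sigma\to\Sigma$ be continuous. Then $\{(s,\sigma):\Phi(s,\sigma)=\sigma\}$ has a connected subset whose projection is all of $[s_0,s_1]$.

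Write $M=M_n$. For $s\in[\lfloor d_nM\rfloor,M]$, define a game on the grid as follows. Platforms $j/M$ and $j'/M$ are linked if $|j-j'|\le\lfloor s\rfloor$. If $|j-j'|=\lfloor s\rfloor+1$, they are linked with probability $s-\lfloor s\rfloor$, independently across pairs of platforms and after platforms are chosen. There are no other links.

This is the link rule of Section A.1 with threshold $\lceil s\rceil/M$. Expected payoffs $u_s$ are continuous in $s$, and the lowest value of $s$ gives the original game.

For all large $n$, none of these games has a symmetric equilibrium with $\Pi=1/2$. Otherwise we could choose a sequence of such equilibria along which $n\lceil s\rceil/(ML)$ converges to a limit in $[\theta,\infty]$. This would contradict part 3 of Proposition 1, whose proof allows the random links.

Let $\Sigma$ be the set of distributions on the grid that are invariant under $y\mapsto1-y$. Define Nash's map by

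$$\Phi(s,\sigma)(y)=\frac{\sigma(y)+[u_s(y,\sigma)-u_s(\sigma,\sigma)]^+}{1+\sum_{y'}[u_s(y',\sigma)-u_s(\sigma,\sigma)]^+},$$

where the second argument of $u_s$ is the common strategy of the other parties. The map is continuous, takes values in $\Sigma$, and its fixed points are symmetric equilibria.

On the connected set given by Browder's theorem, $\Pi$ is continuous and never equals $1/2$. At $s=M$ the graph is complete and $\Pi=1$. Hence $\Pi>1/2$ on the whole set.

The original game therefore has an equilibrium $\sigma_n\in\Sigma$ with $\Pi_n>1/2$. By Proposition 1, $\Pi_n\to1$ and every limit point is uniform on an interval of length $\ell(\theta)$. Invariance under reflection centers this interval at $1/2$. ∎

### A.5 Proof of Proposition 3

Let $I_n$ be $I$ with a segment of length $\eta_n$ removed at each end. By weak convergence, we can let $\eta_n\to0$ slowly enough that two properties hold. First, $\sigma_n(I_n)\to1$. Second, with probability tending to one, there are parties within $\eta_n$ of each endpoint of $I_n$, on both sides of it.

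The first property gives part 1 by Markov's inequality and part 3 by (1). By the second, the parties in $I_n$ hold $|I_n|+O(\eta_n)$ seats with probability tending to one. Since $|I|=\sqrt{\theta/2}$ by Proposition 1, part 2 follows. ∎
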